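# Testing Graph Clusterability: Lower Bounds in the Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

A clusterability tester queries a bounded-degree graph on $n$ vertices. It must accept if the graph splits into $k$ clusters of inner conductance $\varphi$, and reject if the graph is $\varepsilon$-far from splitting into $k'\ge k$ clusters of inner conductance $\varphi'$. Chiplunkar, Kapralov, Khanna, Mousavifar and Peres (FOCS'18) made the gap between $\varphi$ and $\varphi'$ independent of $n$, but their gap grows with $k$.

We show that some growth is necessary when $\varepsilon$ is small compared with $\varphi'$, however large the constant $k'$ is. For every $\delta>0$ there are a degree bound and constants $\varphi$ and $C$, all independent of $k$, such that for $\varepsilon\le\varphi'/C$ testing needs $n^{3/4-\delta}$ queries if $\varphi'\ge C/\log k$, and $n^{1-\delta}$ queries if $\varphi'\ge C/\log\log k$. For smaller $\varphi'$ and large $k$, the same construction gives the bound $n^{1/2+\Omega(\varphi'\log k)}$. A complementary tester shows that the factor $\log k$ is optimal for query exponents between $1/2$ and $3/4$ when $\varepsilon\ge k^{-O(1)}$.

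## 1 Introduction

Inner conductance is a standard measure of the quality of a cluster: it is large when no part of the cluster can be cut off cheaply. Writing down a partition into good clusters takes linear time. Deciding approximately whether one exists can be much faster, provided that the conductances of accepted and rejected graphs are separated by a gap. This paper asks how large that gap has to be.

For one cluster the problem is expansion testing. It needs $\Omega(\sqrt n)$ queries [GR02], and $n^{1/2+O(\gamma)}$ queries distinguish conductance $\varphi$ from being far from conductance $\gamma\varphi^2$ [KS11, NS10]. Czumaj, Peng and Sohler [CPS15] handled $k$ clusters with a further gap of $\log n$. Chiplunkar et al. [CKK+18] removed this factor, and also dropped the requirement that clusters have few outgoing edges.

The main algorithm of [CKK+18] distinguishes graphs with $k$ good clusters from graphs with $k+1$ large disjoint sparse sets. Neither its gap nor its query exponent depends on $k$. A dependence appears when the algorithm is used to test clusterability: a factor $k^2$, or a factor $\log k$ if rejected graphs must be far from having even $2k$ clusters. The lower bound of [CKK+18] concerns one cluster, so it does not say whether this loss belongs to the problem or to the analysis.

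We show that a loss belongs to the problem. When the distance parameter is small compared with the rejection conductance, avoiding the factor $\log k$ costs almost $n^{3/4}$ queries, and a gap independent of $k$ costs almost $n$ queries. Both bounds hold for a suitable constant degree and constant inner conductance.

### 1.1 Problem Statement

We use the definitions of [CKK+18]. Let $\mathrm{vol}(S)$ be the sum of the degrees in $S$, and let $e(S,T)$ count the edges between $S$ and $T$.

**Definition 1.** A set $U$ has *inner conductance* at least $\varphi$ if $e(S,U\setminus S)\ge\varphi\,\mathrm{vol}(S)$ for all $S\subseteq U$ with $\mathrm{vol}(S)\le \mathrm{vol}(U)/2$. A graph is *$(k,\varphi)$-clusterable* if its vertices can be partitioned into at most $k$ such sets.

**Definition 2.** In **Clusterability**$(k,\varphi,k',\varphi',\varepsilon)$, an algorithm must distinguish the following cases with probability at least $2/3$.

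1. The YES case: $G=(V,E)$ is $(k,\varphi)$-clusterable.
2. The NO case: $G$ is *$\varepsilon$-far* from $(k',\varphi')$-clusterable. That is, no graph obtained by inserting or deleting at most $\varepsilon|E|$ edges is $(k',\varphi')$-clusterable.

Inputs are simple graphs with degrees between $1$ and $d$, accessed by random vertex, degree and neighbor queries. Throughout, $k'\ge k$ and $0<\varphi'\le\varphi\le1$. All parameters are fixed and $n$ is large. Lower bounds hold for infinitely many $n$, and logarithms are binary.

### 1.2 Lower Bound Results

**Theorem 1.** For every $\delta>0$ there are constants $d,\varphi,C>0$ with the following property. For all $k'\ge k\ge4$ and $\varepsilon\le\varphi'/C$, **Clusterability**$(k,\varphi,k',\varphi',\varepsilon)$ on graphs of maximum degree $d$ requires

1. $n^{3/4-\delta}$ queries if $\varphi'\ge C/\log k$;
2. $n^{1-\delta}$ queries if $\varphi'\ge C/\log\log k$.

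The next theorem describes how the exponent rises from $1/2$.

**Theorem 2.** There are absolute constants $d,\varphi,c,k_0>0$ such that for all $k'\ge k\ge k_0$ and $\varepsilon\le c\varphi'$, **Clusterability**$(k,\varphi,k',\varphi',\varepsilon)$ on $d$-regular graphs requires $n^{1/2+c\min\{1,\ \varphi'\log k\}}$ queries.

**Remark 1.** A restriction of the form $\varepsilon=O_d(\varphi')$ cannot be avoided. Suppose that $G$ has at most $c\varepsilon n$ components, for a small constant $c$. By Fact 3 below, it splits into at most $2c\varepsilon n$ connected parts of size $O(d/\varepsilon)$. Add a constant-degree expander on one representative of each part. A cut with $t$ edges splits at most $t$ parts and has $O(t)$ representatives on one side, so the new graph has conductance $\Omega(\varepsilon/d^2)$.

Thus, when $\varphi'$ is below a small multiple of $\varepsilon/d^2$, NO instances have $\Omega(\varepsilon n)$ components, while YES instances have at most $k$. The connectivity tester of [GR02] then solves the problem with $\mathrm{poly}(d/\varepsilon)$ queries. Theorems 2 and 3 of [CKK+18] assume $\varphi'=O(\varepsilon^2/\log 2k)$, so for fixed $d$ they lie in this range once $k$ is large or $\varepsilon$ is small. Our bounds limit how far those theorems can be extended beyond it.

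### 1.3 Algorithmic Results

To show that $\log k$ is the right order, we extend the tester of [CKK+18] to the range in which the lower bounds apply.

**Theorem 3.** For every $d$ there is $c_d>0$ such that, if $\varphi'\le c_d\varphi^2/\log(2k/\varepsilon)$, then **Clusterability**$(k,\varphi,k,\varphi',\varepsilon)$ on graphs of maximum degree $d$ can be solved with
$$\mathrm{poly}(k,1/\varepsilon,1/\varphi,\log n)\cdot n^{1/2+O_d(\varphi'\log(2k/\varepsilon)/\varphi^2)}$$
queries.

This tester also works for every $k'\ge k$. In its range, it matches the excess of the exponent over $1/2$ in Theorem 2 up to a constant factor whenever $\varepsilon\ge k^{-O(1)}$. Together with Theorem 1 it gives a threshold.

**Corollary 1.** For every $\gamma\in(1/2,3/4)$ there are $d$ and $\varphi$ such that, for $\varepsilon=1/k$ and any $k'\ge k$, the supremum of the $\varphi'$ testable with $O(n^\gamma)$ queries is $\Theta(1/\log k)$ as $k\to\infty$.

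For exponents between $3/4$ and $1$, our results leave the optimal gap between $\log\log k$ and $\log k$.

### 1.4 Our techniques

As in the NoisyParities construction of [CKK+18], our graphs are lifts of a random regular graph. We first give each vertex a hidden position in a hypercube of dimension $D$, so that every edge changes at most one coordinate. Coordinate cuts then force any cluster of inner conductance much larger than $1/D$ to lie mostly in a small Hamming ball.

In the NO case, every Hamming ball has its own additional hidden label. This label is preserved inside the ball and erased by moves outside it. Whichever ball a large cluster occupies, the label of that ball cuts the cluster. In the YES case these labels are absent, and the vertices at each position form an expander. To see a difference, an algorithm must find a cycle whose positions stay in one ball.

The positions themselves can be learned, and an algorithm may use them to steer its exploration. We bound this advantage by the number of collisions it has seen. Roughly, $q$ queries produce $I=q^2/n$ collisions. These carry enough information to steer to about $I$ vertices, which in turn produce $I^2/n$ useful cycles. This gives the exponent $3/4$. Hiding another hypercube inside every ball repeats the map $I\mapsto I^2/n$, and $\ell$ levels give the exponent $1-2^{-\ell-1}$.

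### 1.5 Related Work

The closest earlier result is the $n^{1/2+\Omega(\varphi_{\rm out})}$ bound of [CKK+18] for distinguishing an expander from a graph with a cut of conductance $\varphi_{\rm out}$. Peng and Shen [PS26] use vector-valued noisy parities to prove a bound of the same form for detecting a large induced expander. Melissaris [Mel26] proves one for testing whether every component expands. In these bounds, the coefficient of the rejection conductance in the exponent does not grow with the number of parts. Melissaris also gives, for every $\beta>0$, a tester with $\tilde O(n^{1/2+\beta})$ queries whose gap is independent of the number of components and of $\varepsilon$. Theorem 1 rules this out when clusters may be joined by edges.

Hypercubes are a known obstruction to expander decomposition; see, for example, [MS15]. Our change of measure resembles the max-information method of [DFH+15], and counting disjoint tuples is a standard upper-tail technique [JR02]. Theorem 3 follows the strategy of Oveis Gharan and Trevisan [OT14], who find well-connected cores and then attach the other vertices. It uses the confluent-flow algorithm of [CKL+07], and a repair by edge subdivision that also appears in [PS26].

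## 2 Preliminaries

In the configuration model, each of $N$ vertices has $d$ *ports*, and the ports are paired uniformly at random. "Whp" means with probability $1-o(1)$ as $N\to\infty$. In Sections 3 and 4, $O(\cdot)$ hides any dependence on the fixed parameters, and $\tilde O(\cdot)$ also hides powers of $\log N$.

**Fact 1** ([Bol80], [LS10, Lemma 2.1]). For fixed $d\ge3$, this graph is simple with probability bounded away from zero. Whp every ball of radius $\lfloor\frac15\log_dN\rfloor$ spans at most one cycle.

**Fact 2** ([CKK+18, Theorem 1], for bounded degree). Let $\varphi_{\rm out}\le\varphi^2/480$. With $\mathrm{poly}(k,1/\beta,1/\varphi,\log n)\,n^{1/2+O(\varphi_{\rm out}/\varphi^2)}$ queries, one can distinguish $(k,\varphi)$-clusterable graphs from graphs with $k+1$ disjoint sets $S$, each satisfying $\mathrm{vol}(S)\ge\beta\,\mathrm{vol}(V)/(k+1)$ and $e(S,V\setminus S)\le\varphi_{\rm out}\mathrm{vol}(S)$.

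**Fact 3.** A connected graph of maximum degree $d$, with vertex weights in $[0,L]$ and total weight at least $L$, splits into connected parts with weights in $[L,(d+2)L]$.

To see this, repeatedly remove a minimal rooted subtree of weight at least $L$ from a spanning tree, and merge the remainder into an adjacent part.

Suppose that the edges of a graph $H$ have labels $Y(f)$ in a finite vector space $A$ over $\mathbb F_2$. The *lift* of $H$ by $Y$ has vertex set $V(H)\times A$. For every edge $f=xx'$ and every $z\in A$, it has an edge from $(x,z)$ to $(x',z+Y(f))$, which lies *above* $f$. Lifts inherit port numbers, and lifts of simple graphs are simple.

## 3 The Hard Instances

### 3.1 The Construction

The parameters are integers $\ell,h\ge1$, a noise rate $\eta\in(0,1]$, and degrees $d=d_0,d_1,\dots,d_\ell$ with $d_{j-1}\ge10d_j$ and $d_\ell\ge100$. Put
$$D=16d^2h,\qquad Q=\mathbb F_2^D,$$
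and write $|\cdot|$ for Hamming weight on $Q$. Let $W$ be a finite vector space over $\mathbb F_2$ with at least $16k'$ elements.

Draw a $d$-regular graph $B$ on $N$ vertices from the configuration model. We build graphs $B=G_0,G_1,\dots,G_{\ell+1}=G$, each a lift of the previous one. For $j\le\ell$, every vertex of $G_j$ has $d_j$ *marked* ports, and every word $w\in Q^j$ names a spanning subgraph $\Gamma_w$ of $G_j$. Initially all ports are marked and $\Gamma_\emptyset=B$.

**Step $j$, for $j=1,\dots,\ell$.** All random choices are independent.

1. Every vertex of $G_{j-1}$ *keeps* a uniformly random set of $d_j$ of its marked ports. An edge is *protected* if at least one of its two ports is kept.
2. For a protected edge $f$, set $Z_j(f)=0$. For any other edge, let $Z_j(f)$ be a uniformly random unit vector of $Q$ with probability $\eta$, and $0$ otherwise.
3. For every $w\in Q^{j-1}$, choose $X_w:V(G_{j-1})\to Q$ uniformly. For an edge $f=xx'$, set
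$$Y_w(f)=\begin{cases}X_w(x)+X_w(x')+Z_j(f)&\text{if }f\in\Gamma_w,\\ \text{a uniformly random value}&\text{otherwise.}\end{cases}\tag{1}$$
4. Let $G_j$ be the lift of $G_{j-1}$ by $(Y_w)_{w\in Q^{j-1}}$. A vertex $(x,z)$ gets the *hidden labels* $p_w=z_w+X_w(x)$ and inherits those of $x$. Its marked ports are the ports kept by $x$.
5. For $y\in Q$, an edge above $f\in\Gamma_w$ belongs to $\Gamma_{wy}$ if $f$ is protected, or if both ends of the edge satisfy $|p_w-y|\le2h$.

**The last step.** Lift $G_\ell$ by labels $(Y_w)_{w\in Q^\ell}$ with values in $W$.

- In the YES case, all these labels are independent and uniform.
- In the NO case, they are given by (1), with $W$ in place of $Q$ and $Z_{\ell+1}=0$. Hidden labels $p_w\in W$ are defined as before.

For $w\in Q^{j-1}$, the label $p_w$ changes by exactly $Z_j(f)$ along an edge above $f\in\Gamma_w$.

Let $K$ be the number of vertices of $G_\ell$ above one vertex of $B$. Then $\log K=D(1+|Q|+\dots+|Q|^{\ell-1})$, so
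$$\log K=D\ \text{ if }\ell=1,\qquad \log\log K\le\ell D\ \text{ in general.}\tag{2}$$

The graph $G$ is $d$-regular and has $n=\Theta(N)$ vertices. We regard all randomness other than the pairing of $B$ as drawn in advance, with separate choices for every vertex and every possible pair of ports. At the end we condition on $B$ being simple. By Fact 1, this preserves every statement that holds whp.

### 3.2 The YES case

**Lemma 1.** In the YES case, $G$ is whp $(K,1/(4d^2))$-clusterable.

*Proof.* Fix values for all hidden labels of steps $1,\dots,\ell$. Exactly one vertex of $G_\ell$ above each vertex of $B$ has these values. The vertices of $G$ above them will form one cluster.

An edge at a marked port of $G_\ell$ lies above a protected edge at every step. It therefore lies above every $\Gamma_w$ and preserves these hidden labels. Let $H\subseteq B$ consist of the edges at the marked ports of the selected vertices. The cluster contains a spanning lift of $H$ by independent uniform labels.

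We first show that whp at least $|S|$ edges of $H$ leave every set $S$ of size $s\le N/2$. The marked ports are independent of the pairing. Reveal $50s$ edges, each time from an unpaired marked port of $S$. Each lands in $S$ with conditional probability at most $ds/(dN-100s)\le1.1s/N$. The failure probability is therefore at most
$$\sum_{s=1}^{N/2}\binom Ns\binom{50s}{s}\Big(\frac{1.1s}N\Big)^{49s}\le\sum_{s=1}^{N/2}\Big[410\Big(\frac{1.1s}N\Big)^{48}\Big]^s=o(1).$$

The Laplacian of the lift is a direct sum of signed Laplacians of $H$, one for each character of the label group. For the trivial character, Cheeger's inequality gives a spectral gap of at least $1/(2d)$.

For any other character, the signs $\sigma_{uv}$ are independent and uniform. We claim that whp every $f:V(H)\to\{0,\pm1\}$ satisfies
$$\sum_{uv\in H}|f(u)-\sigma_{uv}f(v)|\ge\|f\|_1.\tag{3}$$
For supports of size at most $N/2$, this follows from expansion. A larger support meets at least $25N$ edges, each of which independently contributes at least $1$ with probability at least $1/2$. By Hoeffding's inequality, the sum is below $N$ with probability at most $e^{-10N}$. A union bound over $3^N$ functions proves the claim.

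For real $f$, apply (3) to $\mathrm{sgn}(f)\mathbf 1[f^2>t]$ and integrate over $t$, as in [Tre12]. Cauchy–Schwarz then gives
$$\|f\|_2^2\le\Big(\sum_{uv\in H}(f(u)-\sigma_{uv}f(v))^2\Big)^{1/2}\sqrt{2d}\,\|f\|_2 .$$
There are constantly many characters and clusters. So whp every one of the lifts has Laplacian gap at least $1/(2d)$, and hence edge expansion at least $1/(4d)$. Dividing by $d$ proves the lemma. ∎

### 3.3 The NO case

**Lemma 2.** Let $\kappa=256\ell^3d^2$, and suppose that $1\ge\varphi'\ge\kappa\max\{\varepsilon,\eta/h\}$. In the NO case, $G$ is whp $\varepsilon$-far from $(k',\varphi')$-clusterable.

*Proof.* Call an edge of $G$ *noisy* if it lies above an edge with $Z_j\ne0$ for some $j$. Whp there are at most $\ell\eta dn$ noisy edges.

Suppose that a $(k',\varphi')$-clusterable graph $G'$ is within distance $\varepsilon$ of $G$. From now on, edges, degrees and volumes refer to $G'$. An edge is *old* if it belongs to $G$, and *new* otherwise.

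For a cluster, let $m$ be its volume, $a$ the number of ends of new edges in it, and $b$ the number of old noisy edges inside it. Some cluster $U_0$ satisfies
$$\frac a\varepsilon+\frac b{\ell\eta}+\frac{dn}{k'}\le4m,$$
because the left sides sum to at most $3dn$ and the right sides to at least $4(1-\varepsilon)dn$. For this cluster,
$$\beta:=a+\frac{\ell b}h\le\frac{8\ell^2\varphi'm}\kappa=\frac{\varphi'm}{32\ell d^2}.$$

We find sets $U_0\supseteq U_1\supseteq\dots\supseteq U_\ell$ and words $w_j\in Q^j$ such that:

1. every old edge inside $U_j$ lies above $\Gamma_{w_j}$;
2. at most $jb/h$ old edges join $U_j$ to $U_0\setminus U_j$;
3. $\mathrm{vol}(U_j)\ge(1-j/(2\ell))m$.

These hold for $j=0$. Given $U_{j-1}$ and $w=w_{j-1}$, let $y$ be the coordinatewise majority of $p_w$ on $U_{j-1}$, weighted by degree. For each coordinate, the vertices of $U_{j-1}$ that disagree with $y$ have volume at most $m/2$. Apply the conductance bound to these $D$ sets and add the results. An old edge inside $U_{j-1}$ is counted at most once, and only if it is noisy. Hence
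$$\varphi'\sum_{x\in U_{j-1}}\deg(x)\,|p_w(x)-y|\le b+D\Big(a+\frac{(j-1)b}h\Big)\le D\beta .$$
The vertices with $|p_w-y|>h$ thus have volume at most $D\beta/(h\varphi')\le m/(2\ell)$.

For some $\rho\in\{h,\dots,2h-1\}$, at most $b/h$ old edges inside $U_{j-1}$ join distance $\rho$ from $y$ to distance $\rho+1$. Set $U_j=\{x\in U_{j-1}:|p_w(x)-y|\le\rho\}$ and $w_j=wy$. All three properties hold.

Finally, partition $U_\ell$ by the value of $p_{w_\ell}$. No old edge joins two classes. Each class has at most $n/|W|$ vertices, so its volume is at most $dn/|W|+a\le m/4+4\varepsilon m\le m/2$. The boundaries of the classes within $U_0$ must therefore have total size at least $\varphi'\mathrm{vol}(U_\ell)\ge\varphi'm/2$. But their total size is at most $\beta$, a contradiction. ∎

## 4 Query Lower Bound for Clusterability

### 4.1 Interaction and Collisions

We give the algorithm a stronger oracle. A query names an unrevealed port of a vertex $u$ of $B$. The answer is the partner port, at some vertex $v$, together with all labels $Y_w$ of all edges above $uv$. One such query suffices to answer a neighbor query to $G$, and vertex and degree queries need none. Assume that the algorithm makes exactly $q=o(N)$ queries. Whp it reveals no loop.

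The *explored part* of $\Gamma_w$ is its spanning subgraph of edges above revealed edges. The *shadow* of a subgraph is its set of image vertices in $B$.

**Lemma 3.** Suppose that in the YES case, whp, the explored part of $\Gamma_w$ is a forest for every $w\in Q^\ell$. Then the transcripts in the two cases have total variation distance $o(1)$, also after conditioning on $B$ being simple.

*Proof.* Fix the algorithm's coins and everything before the last step. On a forest, the sums $X_w(x)+X_w(x')$ are independent and uniform. So any transcript whose explored parts are forests has the same probability in both cases. ∎

For the rest of this section we work in the YES case, and treat the labels of the last step as part of the algorithm's coins.

**Definition 3.** Vertices $u,v$ of $B$ are *$w$-related* if the explored part of $\Gamma_w$ has two components, possibly equal, whose shadows intersect and contain $u$ and $v$ respectively. A query is a *$w$-collision* if the ends of the revealed edge were already $w$-related. Let $I_j$ be the maximum number of $w$-collisions over $w\in Q^j$. Let $F_w$ be the explored part of $\Gamma_w$ without the edges above $w$-collisions.

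The graph $F_w$ is a forest whose trees project injectively to $B$. Indeed, by induction, a query that is not a $w$-collision only joins pairs of trees with disjoint shadows, and each tree is in at most one pair. Also, every $wy$-collision is a $w$-collision, so $I_0\ge I_1\ge\dots\ge I_\ell$.

**Lemma 4.** Let $\mathcal R$ be a set of ordered pairs of distinct vertices of $B$ that grows during the interaction. Suppose that at each time it is determined by the revealed edges and the randomness drawn in advance. If whp $|\mathcal R|\le m$ at the end, then whp at most $(m/N)\log N$ queries reveal a pair already in $\mathcal R$.

*Proof.* Fix all randomness except the pairing. Each partner is then uniform among the remaining ports. So a query at $u$ reveals a pair in $\mathcal R$ with probability at most $2|\{v:(u,v)\in\mathcal R\}|/N$. Each $u$ is queried at most $d$ times. The expected number of such queries made while $|\mathcal R|\le m$ is therefore at most $2dm/N$. Apply Markov's inequality. ∎

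In particular, $I_0=\tilde O(q^2/N)$ whp.

### 4.2 Confined Paths

Call a path in $G_{j-1}$ *confined* if the sum of $Z_j$ over each of its subpaths has weight at most $4h$. Along a path in $\Gamma_{wy}$, the label $p_w$ is either constant or always within distance $2h$ of $y$. So a path that lifts into $\Gamma_{wy}$ is confined. Define
$$\lambda=1-\eta\Big(1-\frac1d\Big),\qquad\theta_j=\lambda+(1-\lambda)\frac{2d_j}{d_{j-1}}.$$

**Lemma 5.** Condition on $B$ and on all steps before $j$. Any $t$ edge-disjoint paths in $G_{j-1}$ with $s$ edges in total are all confined with probability at most $|Q|^t\theta_j^s$.

*Proof.* Orient the edges of a Hamming ball of radius $4h$ toward its center. Out-degrees are at most $4h$ and in-degrees at most $D$. The adjacency matrix of the ball therefore has norm at most $2\sqrt{4hD}=D/d$.

Each unprotected edge makes one independent step of a lazy walk on $Q$. Restricted to the ball, the transition matrix has norm at most $\lambda$. So, given the kept ports, the probability in question is at most
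$$|Q|^t\prod_f\big(\lambda+(1-\lambda)\mathbf 1[f\text{ is protected}]\big),$$
where $f$ ranges over the $s$ edges.

Any $i$ given ports are all kept with probability at most $(d_j/d_{j-1})^i$. Thus any $i$ given edges are all protected with probability at most $(2d_j/d_{j-1})^i$. Expand the product and take expectations. ∎

When the noise is strong, the graphs $\Gamma_w$ grow much more slowly than $B$.

**Lemma 6.** Suppose that $\eta=1$ and $d_\ell\ge3^\ell$. Let $g=\lfloor\frac15\log_dN\rfloor$. Whp, for all $1\le j\le\ell$, $w\in Q^j$ and $r\ge g$, every ball of radius $r$ in $\Gamma_w$ has at most $d_j^{6r}$ vertices.

*Proof.* Here $\theta_i\le3d_i/d_{i-1}$, so $d\theta_1\cdots\theta_j\le3^jd_j\le d_j^2$. Fix $B$ as in Fact 1. Write each ball of radius $g$ in $B$ as a tree $T$ with at most one extra edge.

For a vertex $x$ of $G_j$ above $T$, let $J$ count the paths in $T$ of length at most $g$ that lift to paths in $\Gamma_w$ starting at $x$. The union of $t$ such paths is built by attaching $t$ edge-disjoint paths in turn. Each has at most $tg+1$ possible starting points, a length $s\le g$, and at most $d^s$ possible routes. Applying Lemma 5 at steps $1,\dots,j$ gives
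$$\mathbb E J^t\le\big[(tg+1)(g+1)|Q|^jd_j^{2g}\big]^t.$$
Since $d_j^g=N^{\Omega(1)}$, a large constant $t$ shows that whp $J\le d_j^{3g}/(2K+1)$ for all $O(N^2)$ choices of $T$, $x$ and $w$.

Consider a path of length at most $g$ in $\Gamma_w$ that starts above the center of $T$. Its final segment above $T$ begins either at its first vertex or at one of the at most $2K$ vertices above the ends of the extra edge. Hence balls of radius $g$ have at most $d_j^{3g}$ vertices. Balls of radius $r$ then have at most $d_j^{3g\lceil r/g\rceil}\le d_j^{6r}$ vertices. ∎

### 4.3 Bounding the Large Components

The next lemma limits how well an algorithm can steer. Its first term accounts for confined paths found by chance, and its second for information gained from collisions.

**Lemma 7.** Let $1\le j\le\ell$, $w\in Q^{j-1}$, $y\in Q$ and $1\le r=O(\log N)$. Suppose that whp $I_{j-1}\le I$, where $I\ge1$, and that whp all balls of radius $r$ in $\Gamma_{wy}$ have at most $\Lambda$ vertices. Call a component of the explored part of $\Gamma_{wy}$ *large* if it has more than $2\Lambda$ vertices or contains an edge that is not above $F_w$. Then whp the large components have total size
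$$S=\tilde O(q\theta_j^r+\Lambda I).$$

*Proof.* Root the trees of $F_w$ by a fixed rule. The *stem* of a vertex of depth at least $r$ is its path of length $r$ toward the root. There are at most $2qK$ stems. Put
$$\mu=2qK|Q|\theta_j^r,\qquad t=\lceil I\log N\rceil,$$
and let $\mathcal T$ count the ordered $t$-tuples of pairwise edge-disjoint confined stems.

**Change of measure.** We show that whp $\mathcal T\le(2\mu)^t$. Condition on $B$, the coins, and all steps before $j$. Consider a reference experiment in which $Z_j$ is drawn as usual, but the algorithm receives independent uniform labels for steps $j,\dots,\ell$. There the stems are independent of $Z_j$. Lemma 5 gives $\mathbb E\mathcal T\le\mu^t$, so $\mathcal T>(2\mu)^t$ has probability at most $2^{-t}$.

Now fix $Z_j$ and a sequence of answers. The answers determine the queries, and hence $I_{j-1}$ and $\mathcal T$. We bound the probability of these answers in the real experiment, one step at a time.

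At step $i\ge j$, condition on the earlier steps and on $Z_i$. For each $w'\in Q^{i-1}$, the labels $Y_{w'}$ on the forest $F_{w'}$ and outside $\Gamma_{w'}$ are independent and uniform. They include all but at most $KI_{i-1}\le KI_{j-1}$ of the revealed labels $Y_{w'}$. Different words use independent randomness. Multiplying over words and steps, the answers are at most $2^{O(I_{j-1})}$ times as likely as in the reference experiment. Therefore
$$\Pr\big[\mathcal T>(2\mu)^t\text{ and }I_{j-1}\le I\big]\le2^{O(I)-t}=o(1).$$

**From tuples to vertices.** Let $A$ be the set of vertices $x$ of $G_j$ whose image has a stem that lifts, starting at $x$, into $\Gamma_{wy}$. These stems are confined. If such a stem meets a given stem, then $x$ is within distance $r$ in $\Gamma_{wy}$ of one of the at most $(r+1)K$ vertices above the given stem. So a given stem meets the stems of at most $(r+1)K\Lambda$ vertices of $A$.

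Choose $t$ vertices of $A$ with disjoint stems, one after another. Each stem belongs to at most $K$ vertices, so
$$K^t\mathcal T\ge\max\{0,\ |A|-t(r+1)K\Lambda\}^t.$$
Thus whp $|A|\le2K\mu+t(r+1)K\Lambda$.

**From vertices to components.** In the explored part of $\Gamma_{wy}$, delete the at most $KI$ edges that are not above $F_w$. Each remaining piece is a subtree of a copy of a rooted tree. Its vertices at distance at least $r$ from its top belong to $A$, so at most $\Lambda$ of its vertices lie outside $A$.

Pieces with more than $2\Lambda$ vertices therefore have total size at most $2|A|$. Pieces incident to a deleted edge have total size at most $|A|+2KI\Lambda$. These pieces cover all large components. ∎

### 4.4 Wrapping Up

*Proof of Theorem 1.* Fix $\ell$ and a large integer $M$. Set
$$\eta=1,\qquad d_\ell=100\cdot3^\ell,\qquad d_{j-1}=d_j^{M+2},\qquad\tau=25/M,$$
and let $q=\lfloor N^{1-2^{-\ell-1}-\tau}\rfloor$.

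At level $j$, take $r=\lceil M^{-1}\log_{d_j}N\rceil$. Since $\theta_j\le d_j^{-M}$, we have $q\theta_j^r\le1$. Since $r\ge g$, Lemma 6 allows $\Lambda=O(N^{6/M})$. If whp $I_{j-1}\le I$, where $I\ge1$, then Lemma 7 gives $S=\tilde O(\Lambda I)$.

We count the pairs of distinct $wy$-related vertices. Only the at most $2q$ ends of revealed edges occur in such pairs. Each is related to at most $(2K\Lambda)^2$ vertices through two components that are not large. In every other pair, both vertices lie in shadows that meet the shadow of a large component, and there are $O(\Lambda S)$ such vertices. So there are $O(\Lambda^2(q+S^2))$ pairs. By Lemma 4, whp
$$I_j=\tilde O\Big(N^{24/M}\cdot\frac{q+I^2}N\Big).\tag{4}$$

The term containing $q$ is $o(1)$. Starting from $I_0=\tilde O(q^2/N)$, induction using (4) gives, whp,
$$I_j\le N^{1-2^{j-\ell}-\tau}\qquad(0\le j<\ell).$$
One more application, with $I=N^{1/2-\tau}$, gives $I_\ell=o(1)$, that is, $I_\ell=0$. By Lemma 3, $q$ queries cannot distinguish the two cases.

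It remains to choose $\ell$, $M$ and $h$. Take $M$ large enough that $\tau<\min\{\delta/2,1/4\}$.

- For part 1, take $\ell=1$ and $h=\lfloor\log k/(16d^2)\rfloor$.
- For part 2, take $\ell$ with $2^{-\ell-1}<\delta/2$, and $h=\lfloor\log\log k/(16\ell d^2)\rfloor$.

In both cases $K\le k$ by (2). Let $C=32\ell d^2\kappa$. The hypotheses imply $h\ge1$ and $\varphi'\ge\kappa\max\{\varepsilon,1/h\}$. By Lemmas 1 and 2, the two distributions whp produce YES and NO instances with $\varphi=1/(4d^2)$. Since $n=\Theta(N)$, the claimed bounds follow. To use the same constants in both parts, take the larger $d$ and $C$ and the smaller $\varphi$. ∎

*Proof of Theorem 2.* Set
$$\ell=1,\quad d=1000,\quad d_1=100,\quad h=\Big\lfloor\frac{\log k}{16d^2}\Big\rfloor,\quad\eta=\min\{1,\varphi'h/\kappa\}.$$
Lemmas 1 and 2 apply when $k$ is large and $\varepsilon\le\varphi'/\kappa$. It suffices to rule out $q=\lfloor N^{1/2+\eta/200}\rfloor$ queries.

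Here $\theta_1\le1-\eta/2$. Apply Lemma 7 with $r=\lfloor\frac18\log_dN\rfloor$, $\Lambda=dN^{1/8}$ and $I=N^{1/50}$. Since $\theta_1^r=O(N^{-\eta/111})$, we get $S\le N^{1/2-\eta/300}$ whp, for each $y\in Q$.

Let $\mathcal R$ contain a pair $(u,v)$ of distinct vertices in either of two situations:

- both lie in the shadow of one component of the explored part of $\Gamma_y$;
- each lies in the shadow of a component that does not project injectively to $B$.

Such non-injective components are large, so $|\mathcal R|=O(q\Lambda+S^2)=o(N/\log N)$. By Lemma 4, whp no query reveals a pair already in $\mathcal R$.

Suppose that revealing $uv$ creates a cycle in $\Gamma_y$. The new edges form a matching, so the cycle alternates between new edges and paths in old components. If one of these paths joins a vertex above $u$ to a vertex above $v$, the first situation held. Otherwise one path joins two vertices above $u$ and another joins two vertices above $v$, so the second held. Hence whp no cycle appears, and Lemma 3 completes the proof. ∎

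## 5 Algorithm for Clusterability

We prove Theorem 3 by showing that every NO instance contains the sparse sets required by Fact 2.

### 5.1 Rounding a Flow

The following is the algorithm of [CKL+07], with a potential that also tracks the sinks it retires.

**Lemma 8.** Consider an acyclic flow in which every non-sink has positive demand and total out-flow at most $1$, and sink $s$ receives $b_s$. The non-sinks can be assigned to sinks so that each sink together with its assigned vertices is connected, and the assigned demands $b'_s$ satisfy
$$\sum_s(3/2)^{b'_s}\le2\sum_s(3/2)^{b_s}.$$

*Proof.* We modify the flow and contract non-sinks into sinks, deleting empty arcs and merging parallel ones. The load $b_s$ is the inflow of $s$ plus the demand contracted into it. Let $\hat H$ be the flow graph together with a reversed copy of each arc entering a sink. While a non-sink remains, apply the first rule that is available.

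1. If $\hat H$ has a simple directed cycle of length at least three, decrease the flow on its original arcs, and increase it equally on the arcs it uses in reverse, until an arc empties. No load changes and no out-flow increases.
2. If a non-sink has only one outgoing arc, and that arc enters a sink, contract it.
3. Take a strongly connected component of $\hat H$ that contains an arc and that no arc leaves. All its simple cycles have length two. So it is a tree whose edges join non-sinks to sinks, and whose leaves are sinks. Let $s$ be a leaf. Its only in-neighbor sends some amount $x$ to $s$ and some amount $y$ to another sink $s'$, with $x+y\le1$. If $b_s+y\le b_{s'}$, move $y$ to $s$. Otherwise move $x$ to $s'$ and *retire* $s$.

Each rule removes an arc, so the process ends. Let the potential be $\sum_s(3/2)^{b_s}$, with the terms of retired sinks halved. The first option of rule 3 does not increase it, by convexity. In the second option $b_{s'}<b_s+1-x$, so the term of $s'$ grows by at most
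$$(3/2)^{b_s+1-x}\big((3/2)^x-1\big)\le\tfrac12(3/2)^{b_s}.$$
Retiring $s$ pays for this. The potential never increases, which proves the lemma. ∎

### 5.2 Finding Sparse Sets

Assume $d\ge2$ and $\varepsilon\le1$, and set
$$\gamma=\frac\varepsilon{2d+6},\qquad L=d+7+\log\frac k\gamma,\qquad\sigma=60d^3L\varphi',\qquad s_0=\frac{\gamma n}{120dL(k+1)}.$$
Write $\partial S=e(S,V\setminus S)$, and call a nonempty set *sparse* if $\partial S\le7\sigma|S|$.

**Lemma 9.** If $\sigma\le1$ and $G$ is $\varepsilon$-far from $(k,\varphi')$-clusterable, then $G$ has $k+1$ disjoint sparse sets, each of size at least $s_0$.

*Proof.* Suppose not. Let $J$ be the union of a maximal family of disjoint sparse sets of size less than $s_0$. Disjoint unions of sparse sets are sparse, so $|J|<2s_0(k+1)$; otherwise we could group the family into the required sets. By maximality, every sparse subset of $V\setminus J$ has size at least $s_0$. So $V\setminus J$ contains at most $k$ disjoint sparse sets.

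**Cores.** Put $\omega(S)=\partial S+\sigma|S|$ and $\psi(S)=\omega(S)/|S|$. Let $\nu(S)$ be the largest number of disjoint sparse subsets of $S$. Given $U\subseteq V\setminus J$ with $\psi(U)\le2\sigma$, choose a sparse set $P\subseteq U$ minimizing $\psi(P)\nu(P)^{1/L}$. Since $\nu(U)\le2^L$, we have $\psi(P)\le4\sigma$.

Partition $P$ into nonempty sets $S,T$ with $\nu(S)\le\nu(T)$, so that $\nu(S)\le\nu(P)/2$. Then $\psi(T)\ge\psi(P)$ and $\psi(S)\ge2^{1/L}\psi(P)$. For a sparse set this follows from minimality, and any other set has $\psi>8\sigma$. Hence
$$2e(S,T)=\omega(S)+\omega(T)-\omega(P)\ge(1-2^{-1/L})\,\omega(S)\ge\frac{\min\{\omega(S),\omega(T)\}}{2L}.\tag{5}$$

Extract disjoint *cores* $P$ in this way until the remainder $R$ of $V\setminus J$ satisfies $\partial S\ge\sigma|S|$ for all $S\subseteq R$. There are at most $k$ cores, and each is connected by (5).

Give a core vertex weight $\sigma$ plus its number of edges leaving the core. The weight of a subset $S$ of a core is at most $\omega(S)$. By Fact 3, split each core into connected *groups* with weights in $[L,(d+2)L]$, leaving a core of weight less than $L$ as one group.

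**Attaching the remainder.** By max-flow min-cut, every vertex of $R$ can send $\sigma/d$ units out of $R$ with edge capacities $1/d$. Take this flow acyclic. As sinks, use the groups and the vertices of $J$ adjacent to $R$. Each receives at most $2L$. For large $n$, their number is at most
$$k+8\sigma n/L+7\sigma|J|\le10\sigma n/L.$$

Apply Lemma 8, and discard the vertices assigned to sinks of load greater than $4L$. Since $b\le4L(3/2)^{b-4L}$ for $b\ge4L$, this discards at most $80dn(4/9)^L\le\gamma n/2$ vertices. Also discard $J$ and the remaining vertices assigned to it. These number at most $29dL|J|\le\gamma n/2$.

Each group and its surviving assigned vertices form a connected *cell* of size at most $6dL/\sigma$. The cells of one core form a cluster. A cut of this cluster with $t$ edges splits at most $t$ cells. By (5), one of its sides contains at most $4t$ whole cells. Each cluster therefore has edge expansion at least $\alpha=\sigma/(30dL)$.

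**Repair.** Delete all edges at discarded vertices, and use each such vertex to subdivide a different edge inside a cluster. There are at least $(1-\gamma)n-k\ge\gamma n$ edges available. This changes at most $(d+3)\gamma n\le\varepsilon|E|$ edges and keeps the degrees at most $d$.

A cut of a repaired cluster with $t$ edges has at most $t/\alpha$ of the cluster's previous vertices on one side. Every subdividing vertex on that side is adjacent to one of them or lies on a cut edge. So that side has at most $(d+1)t/\alpha+t\le2dt/\alpha$ vertices. The inner conductance is thus at least $\alpha/(2d^2)=\varphi'$, contradicting the assumption on $G$. ∎

*Proof of Theorem 3.* For small enough $c_d$ we have $7\sigma\le\varphi^2/480$. By Lemma 9, Fact 2 applies with $\varphi_{\rm out}=7\sigma=O_d(\varphi'\log(2k/\varepsilon))$ and $\beta=\gamma/(120d^2L)$. ∎
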